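\documentclass[11pt,letterpaper]{article}
\usepackage{times,fullpage,natbib,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\CMON}{\ensuremath{\mathtt{CMON}}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\bMax}{b_{\mathtt{max}}}

\title{Multi-parameter Bandit Mechanisms:\\ Ex-post Truthfulness with Impression-Indexed Clicks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a pay-per-click auction with unknown click-through rates (CTRs), in which an advertiser may own several ads with different private values. Babaioff, Kleinberg and Slivkins (EC 2013) proved that a mechanism which is truthful for all realizations of the clicks is, in the worst case, no better than showing a random ad. Their realizations specify the clicks round by round. We show that the conclusion is reversed if a realization instead specifies whether the $t$-th \emph{impression} of each ad is clicked. We give a general construction of mechanisms that are exactly truthful for every such realization, in expectation over their own coins only.

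We apply it twice. For $m$ ads, $T$ rounds, fixed CTRs and values in $[0,1]$, we obtain welfare regret $O(\sqrt{mT\log T})$, and also $O(\sum_j \log T/\Delta_j)$ when the best ad is unique and the others have gaps $\Delta_j$. Under \emph{ad fatigue}, where a CTR is an arbitrary non-increasing function of the ad's impression count, a second mechanism has regret $\widetilde O(m^{1/3}T^{2/3})$ times the largest value. When one advertiser owns all the ads and $T/m$ is large, this is optimal up to logarithmic factors, even among mechanisms that are truthful only in expectation over the clicks. Under fatigue the exponent $2/3$ is forced as soon as one advertiser has two ads, whereas $1/2$ is attainable when each has one. Our mechanisms know $T$, may skip rounds, and pay a large rebate with small probability.
\end{abstract}

\xhdr{Keywords.} algorithmic mechanism design, multi-armed bandits, cycle-monotonicity, ad fatigue.

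\section{Introduction}
\label{sec:intro}

We show that an auction with multi-parameter bidders can learn click-through rates at essentially the optimal speed while remaining truthful for every sequence of clicks that each ad might receive.

The setting is the multi-parameter multi-armed bandit (MAB) problem of \citet{BKS13}. Advertisers report a value per click for each of their ads. The mechanism then shows at most one ad in each of $T$ rounds and observes whether it is clicked. \citet{BKS13} reduce the design of truthful mechanisms to the design of cycle-monotone (\CMON) allocation rules, and then find such rules very hard to come by. Their preferred goal is \emph{ex-post} truthfulness, which does not ask the bidders to believe in a model of the clicks. They prove that it precludes any non-trivial approximation. They therefore turn to \emph{stochastic} truthfulness, which holds in expectation over i.i.d.\ clicks, give a rule that improves somewhat on random selection, and leave the optimal performance as an open problem.

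\xhdr{Clicks indexed by impressions.}
There are two standard ways to fix the randomness in a bandit problem. A \emph{table} says whether ad $j$ would be clicked in round $t$. A \emph{stack} says whether ad $j$ is clicked the $t$-th time it is shown. The impossibility result is about tables. We study mechanisms that are truthful for every collection of stacks, and call them \emph{stack-truthful}.

This is a much stronger requirement than stochastic truthfulness. A bidder may believe that her ads wear out, that clicks come in bursts, or that CTRs are correlated across ads. She may even know all the stacks in advance. In each case truthful bidding is a dominant strategy. What is not covered is dependence of clicks on the calendar, or on which other ads have been shown. Some such restriction is needed: in Section~\ref{sec:tables} we check that the impossibility for tables persists with bounded bids, skips and randomization.

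Our first contribution is a general construction of stack-truthful mechanisms (Theorem~\ref{thm:lots}). We use it to show that in two click models, stack-truthfulness costs no more than stochastic truthfulness in worst-case regret, up to logarithmic factors.

With fixed CTRs and values in $[0,1]$, we obtain a stack-truthful mechanism with regret $O(\sqrt{mT\log T})$, and $O(\sum_{j\ne *}\log T/\Delta_j)$ if the best ad $*$ is unique (Theorem~\ref{thm:fixed}). These are the guarantees of the non-strategic algorithm $\mathtt{UCB1}$ \citep{ACF02}, and for $T\ge m$ every algorithm has worst-case regret $\Omega(\sqrt{mT})$ \citep{ACFS02}. In particular, the approximation ratio tends to $1$ on every fixed instance. This answers the open problem of \citet{BKS13} for bounded values, which their positive result also assumes, with a stronger incentive guarantee than they ask for.

\xhdr{Ad fatigue.}
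Suppose now that the CTR of an ad is an unknown non-increasing function of the number of times it has been shown. The benchmark is the best allocation for the true functions. Without incentives this model is no harder than the stationary one: regret $\widetilde O(\sqrt{mT})$ is attainable \citep{SLCLV19}. The same holds for truthful mechanisms if each agent has one ad (Proposition~\ref{prop:single}).

With multi-parameter agents the answer changes. We give a stack-truthful mechanism with regret $\widetilde O(m^{1/3}T^{2/3})$ times the largest value; it needs no bound on the values (Theorem~\ref{thm:fatigue}). Conversely, if some agent owns $d\ge 2$ ads and $T/d$ is large, every stochastically truthful mechanism has regret $\Omega(d^{1/3}T^{2/3}/\log T)$ (Theorem~\ref{thm:lower}). The reason is that a good learner must show a decaying ad for too long, in case the decay has stopped, while cycle-monotonicity forbids a systematic error of this kind.

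\xhdr{Our approach.}
Cycle-monotonicity prescribes exactly how many clicks of one ad are exchanged for a click of another when the bids change. A learner can only exchange impressions, and does not know how many clicks they are worth. We therefore measure time in clicks. Each ad has a \emph{meter} which sees that ad's clicks but no bids, posts a rate $q$, and bills $1/q$ rounds for each click. Allocation then becomes a fractional knapsack problem over the bills. Poor rates hurt the welfare, but have no effect on incentives.

The difficulty is that the only way to find out whether a click is available is to deliver it. We show that a randomly rounded version of the knapsack can nevertheless be implemented online, with exactly the right expected number of clicks for every ad. It then remains to design meters whose bills track the time actually used.

Our two mechanisms use different meters. Both are truthful for all stacks; the click model enters only the regret bound. Both obtain their payments from the transformation of \citet{BKS13} and inherit its rare, large rebates. We make no attempt to optimize constants.

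\xhdr{Related work.}
MAB mechanisms with one ad per agent were introduced by \citet{BSS14} and \citet{DK09}, who prove $T^{2/3}$ lower bounds for deterministic ex-post truthful mechanisms. Those bounds stem from the information needed to compute payments, and for welfare \citet{BKS15} circumvent them by randomization. Our lower bound has a different source: it applies to randomized allocation rules, whatever the payments. Stacks appear in \citet{BKS15} as a device for proving that $\mathtt{UCB1}$ is monotone. Recently \citet{HS26} obtained an ex-post monotone rule with near-optimal regret for adversarial tables. All of these results are for single-parameter agents.

For the multi-parameter MAB problem, the best published positive result we know of is that of \citet{BKS13}. In a related model where agents learn their own values, \citet{KGJS23} approach the VCG outcome with asymptotic truthfulness guarantees. \citet{DHKN17} obtain exact incentive compatibility from samples using Bernoulli factories; there the guarantee is in expectation over the samples. \citet{DSS18} prove an impossibility result for multi-parameter auctions with online supply.

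Our fatigue model is the rested rotting bandit of \citet{LCM17}; see \citet{SLCLV19,SMLV20} for near-optimal algorithms. We borrow several other ideas. Greedily merging non-increasing per-arm sequences is the heart of the proof of the Gittins index theorem by \citet{Weber92}. Implementing a fractional optimum in expectation is a standard route to truthfulness \citep{LS11}. Our potential function is a Lov\'asz extension \citep{Edmonds70,Lovasz83} in which the submodular function varies with the level, and we analyze it by a level-set argument familiar from parametric submodular minimization \citep{Bach13}. The first step of our lower bound is an approximate form of the uniqueness of Groves payments \citep{Holmstrom79}.

\section{Preliminaries}
\label{sec:prelims}

\xhdr{Problem formulation.}
There are $m\ge2$ ads, partitioned among the agents, and a known number $T\ge2$ of rounds. The owner of ad $j$ has a private value for each click on it. Agents are risk-neutral, with additive values and quasi-linear utilities. They bid once, at the start. The bid vector $b$ lies in $[0,1]^m$ or in $[0,\infty)^m$, as specified in each result, and $\bMax=\max_j b_j$. In each round the allocation rule shows one ad and observes whether it is clicked, or else skips the round. Payments are made at the end. We write $N_j$ for the number of impressions of ad $j$, and $\sigma=T-\sum_j N_j$ for the number of skips.

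\xhdr{Click realizations.}
A \emph{stack realization} $\rho$ consists of a sequence $\rho_j\in\{0,1\}^T$ for each ad $j$; the $t$-th impression of ad $j$ is clicked if $\rho_j(t)=1$. The \emph{click vector} $C(b,\rho)\in\mathbb{R}^m$ lists the expected number of clicks on each ad, the expectation being over the coins of the rule. A mechanism is \emph{stack-truthful} if for every $\rho$ and all bids of the others, each agent maximizes her expected utility by bidding her values. In a \emph{table realization}, $\rho_j(t)$ refers to round $t$ instead.

\xhdr{Click models and regret.}
To measure welfare we assume that the entries $\rho_j(t)$ are independent, with unknown means $\mu_j(t)$. The CTRs are \emph{fixed} if $\mu_j(t)=\mu_j$ for all $t$. Under \emph{ad fatigue}, each $\mu_j(\cdot)$ is non-increasing. A mechanism is \emph{stochastically truthful} in a model if it is truthful in expectation over $\rho$, for all CTRs in that model. Stack-truthfulness implies this for every model.

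Let $x_j(t)=b_j\,\mu_j(t)$. Whether ad $j$ gets a $t$-th impression is independent of $\rho_j(t)$, so the expected welfare under truthful bids is $\E\sum_j\sum_{t\le N_j}x_j(t)$. Let $\OPT(b)$ be the maximum of $\sum_j\sum_{t\le N_j}x_j(t)$ over all non-negative integer vectors with $\sum_jN_j\le T$. The \emph{loss} of a run is
\[ \textstyle \OPT(b)-\sum_j\sum_{t\le N_j}x_j(t)\;\in\;[0,\,T\bMax], \]
and the \emph{regret} $R(b)$ is the expected loss.

Throughout, $\Lambda=2\ln T>1$. The stack of ad $j$ is \emph{good} if
\[ \textstyle \left|\sum_{t\in J}(\rho_j(t)-\mu_j(t))\right|\le\sqrt{\Lambda|J|}
\quad\text{for every interval } J\subseteq\{1,\dots,T\}. \]
By Hoeffding's inequality, all stacks are good with probability at least $1-2m/T^2$. The remaining event contributes at most $\bMax\min\{T,2m/T\}$ to the regret. This is dominated by each of our upper bounds, so it suffices to bound the loss on good stacks.

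\xhdr{Truthfulness characterization.}
Let $C(b)$ be the click vector for a fixed realization, or its expectation for fixed CTRs. A \emph{potential} for $C$ is a function $V$ such that
\begin{equation}\label{eq:potential}
V(b')\ge V(b)+C(b)\cdot(b'-b)\quad\text{for all } b,b'.
\end{equation}
By \citet{Rochet87}, an allocation rule is truthfully implementable if and only if it is \CMON, and this holds if and only if there is a potential in each agent's bids whenever the other bids are fixed. A potential in all $m$ bids thus gives \CMON{} no matter who owns the ads. A potential is convex and Lipschitz, so
\begin{equation}\label{eq:integral}
V(b')-V(b)=\int_0^1 C\big(b+z(b'-b)\big)\cdot(b'-b)\,dz .
\end{equation}

\xhdr{Implicit payment computation.}
We use the following result, with the stack realization as the ``external seed''.

\begin{theorem}[\citet{BKS13}, Theorem 3.1]\label{thm:BKS}
Fix an allocation rule and $\delta\in(0,1)$. Independently for each agent $i$, let $\chi_i=1$ with probability $1-\delta$, and otherwise let $\chi_i=\gamma_i^{1/(1-\delta)}$ with $\gamma_i$ uniform in $[0,1]$. Multiply the bids of agent $i$ by $\chi_i$ and run the rule once. Charge agent $i$ her reported value for the clicks she received, times $1$ if $\chi_i=1$ and times $1-1/\delta$ otherwise. If the rule is \CMON{} for every realization, then this mechanism is truthful for every realization. A truthful agent has non-negative utility in every run.
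\end{theorem}

We always take $\delta=1/(mT)$. Then no bid is changed with probability at least $1-1/T$, so the regret grows by at most $\bMax$. From now on we only discuss allocation rules.

\section{The lot auction}
\label{sec:lots}

This section contains our general construction. It combines $m$ procedures, each looking at a single ad, into an allocation rule that is \CMON{} for every stack realization.

\xhdr{Meters and lots.}
A \emph{meter} is a deterministic online procedure that reads the stack of one ad. It does not see any bids. It cuts a prefix of the stack into consecutive non-empty segments, called \emph{lots}. Before a lot begins, the meter announces its \emph{rate} $q>0$ and its \emph{bonus} $\beta\in\mathbb{R}$. The meter may end the lot after any impression. It then either announces another lot or \emph{retires} the ad, and it retires the ad after $T$ impressions at the latest.

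Each click in a lot is \emph{billed} $1/q$. The \emph{size} of a lot $\ell$ is $y_\ell=c_\ell/q_\ell$, where $c_\ell$ is the number of clicks it contains; the size is not known in advance. If $\ell$ belongs to ad $j$, its \emph{index} is
\[ I_\ell=b_j\,q_\ell+\beta_\ell . \]
The realization determines the lots and their rates, bonuses and sizes. Only the indices depend on the bids.

\xhdr{Parameters.}
Let $M$ be an upper bound on the total number of lots. For each \emph{level} $\lambda>0$ we choose a \emph{unit} $L(\lambda)>0$, a \emph{budget} $B(\lambda)$ that is an integer multiple of $L(\lambda)$, possibly negative, and an \emph{allowance} $a(\lambda)\ge0$. All three are constant on each interval $[2^i,2^{i+1})$. The meters and parameters are \emph{admissible} if the following hold for all stacks and all permitted bids.
\begin{itemize}
\item[(A1)] The successive lots of an ad have non-increasing indices.
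\item[(A2)] Every lot with $I_\ell>0$ satisfies $q_\ell\, L(I_\ell)\ge1$.
\item[(A3)] If $\lambda>\lambda'$, then either the two levels have the same unit and budget, or
$B(\lambda)-M L(\lambda)\ge B(\lambda')+M L(\lambda')$.
\item[(A4)] $B(\lambda)+(M+1)L(\lambda)+m\,a(\lambda)\le T$. Moreover, as long as all lots that an ad has started have index at least $\lambda$, its number of impressions exceeds its total bill by at most $a(\lambda)$.
\end{itemize}
On a first reading one may take $L$, $B$ and $a$ to be constants. This suffices for Section~\ref{sec:fatigue}.

\xhdr{The allocation rule.}
Each lot $\ell$ gets an independent number $u_\ell$, uniform in $[0,1)$. Define its \emph{rounded size} at level $\lambda$, and the \emph{room} left by a set $S$ of lots, as
\[
[y_\ell]_\lambda=L(\lambda)\left\lfloor \frac{y_\ell}{L(\lambda)}+u_\ell\right\rfloor,
\qquad
Z_\lambda(S)=B(\lambda)-\sum_{\ell\in S}[y_\ell]_\lambda .
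\]
The \emph{lot auction} starts with $S=\emptyset$ and repeats the following steps. After it halts, all remaining rounds are skipped.
\begin{enumerate}
\item Among the next lots of the ads that have not retired, select the lot $\ell$ of largest index, breaking ties by ad number. If there is none, or if $I_\ell\le0$, halt.
\item Let $Z=Z_{I_\ell}(S)$. If $Z\le0$, halt.
\item Let $Q=\lceil q_\ell Z-u_\ell\rceil$. Show the ad until the lot has produced $Q$ clicks or has ended. If it has produced $Q$ clicks, halt. Otherwise add $\ell$ to $S$.
\end{enumerate}
In step 3, $Z$ is a positive multiple of $L(I_\ell)$, so $Q\ge1$ by (A2). The \emph{clearing level} of the run is $I_\ell$ if it halts in step 2 or 3, and $0$ if it halts in step 1.

\begin{theorem}\label{thm:lots}
With admissible meters and parameters, the lot auction has the following properties for every stack realization.
\begin{itemize}
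\item[(a)] [Feasibility] It uses at most $T$ rounds.
\item[(b)] [Incentives] Its click vector has a potential in all $m$ bids. Hence Theorem~\ref{thm:BKS} turns it into a stack-truthful mechanism.
\item[(c)] [Clearing] Let $\lambda$ be the clearing level. A lot that has been started has index at least $\lambda$, and a lot that has not been shown in full has index at most $\lambda$. If $\lambda>0$, the total bill is at least $B(\lambda)-(M+1)L(\lambda)$.
\end{itemize}
\end{theorem}

\xhdr{Discussion.}
To see why sizes are rounded, suppose that the room left is worth half a click. We could try for the click with probability $1/2$. But if the lot contains no click, then changing its ad's bid does not change that ad's clicks, and the existence of a potential forces the room to pass intact to the next lot. Half of the time we would not find out that this is required. Rounding ensures that each lot starts with a whole number of units, each worth at least one click. A fractional click can still arise at the end of a lot. Since $u_\ell$ rounds both the quota and the size, we try for that click whenever the outcome could matter to later lots.

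\begin{proof}[Proof of Theorem~\ref{thm:lots}]
Fix the realization, and with it the set of all lots, including those the auction never reaches. Order them by decreasing index, then by ad number, then by position in the stack. By (A1) the auction selects lots in this order. So when it selects $\ell$, the set $S$ is the set $P_\ell$ of all predecessors of $\ell$. This proves the statement about indices in (c).

Write $L,B$ for the parameters at level $I_\ell$, where $\ell$ is the selected lot. Rounding changes each size by less than $L$, so the bills of $P_\ell$ sum to within $ML$ of $B-Z$. In step 3 we have $|Q/q_\ell-Z|\le 1/q_\ell\le L$. Therefore, if the auction halts at $\ell$ in step 2 or 3, the total bill is at least $B-(M+1)L$. This completes (c). Similarly, if $\ell$ is the last lot started, the total bill is at most $B+(M+1)L$. All started lots have index at least $I_\ell$, so (A4) gives (a).

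We turn to (b). Write $w^+=\max\{w,0\}$. We use two observations. First, rounded sizes are non-negative and within one unit of the true sizes, so (A3) gives
\begin{equation}\label{eq:room}
Z_\lambda(S)\ge Z_{\lambda'}(S')\quad\text{whenever } \lambda\ge\lambda'>0 \text{ and } S\subseteq S' .
\end{equation}
Second, suppose $X$ is an unbiased rounding of a number $w$ to the adjacent points of a grid, and $A$ is a grid point. Since $\min\{\cdot,A\}$ is affine between adjacent grid points,
\begin{equation}\label{eq:grid}
\E\min\{X,A\}=\min\{w,A\}.
\end{equation}
For $\ell\notin S$, define
\[ z_\lambda(\ell\mid S)=\E\min\{y_\ell,\;Z_\lambda(S)^+\}. \]
By~\eqref{eq:room}, this is non-decreasing in $\lambda$ and non-increasing in $S$. Let $z_\ell=z_{I_\ell}(\ell\mid P_\ell)$ if $I_\ell>0$, and $z_\ell=0$ otherwise.

\xhdr{Step 1: lot $\ell$ delivers $q_\ell z_\ell$ clicks in expectation.}
This is clear if $I_\ell\le0$. Suppose the auction halts in step 2 or 3 at some lot $k$. We claim that $Z_{I_k}(P_k\cup\{k\})\le0$. For step 2 this is immediate. In step 3 we have $c_k\ge Q\ge q_kZ-u_k$. With $L=L(I_k)$, condition (A2) gives $y_k/L+u_k\ge Z/L$. The right-hand side is an integer, so $[y_k]_{I_k}\ge Z$, as claimed.

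By~\eqref{eq:room}, every lot $\ell$ after $k$ with $I_\ell>0$ then has $Z_{I_\ell}(P_\ell)\le0$. So whether or not the auction reaches a lot $\ell$ of positive index, this lot delivers exactly
\[ \min\left\{c_\ell,\;\left\lceil q_\ell\, Z_{I_\ell}(P_\ell)^+-u_\ell\right\rceil\right\} \]
clicks. The room $Z_{I_\ell}(P_\ell)$ is independent of $u_\ell$, and $c_\ell$ is an integer. Applying~\eqref{eq:grid} on the integer grid shows that the expectation is $q_\ell z_\ell$.

\xhdr{Step 2: the potential.}
Let $S_\lambda(b)$ be the set of lots whose index under the bids $b$ exceeds $\lambda$, and define
\[
\Psi_\lambda(S)=\E\min\Big\{\sum_{\ell\in S}[y_\ell]_\lambda,\;B(\lambda)^+\Big\},
\qquad
V(b)=\int_0^\infty\Psi_\lambda(S_\lambda(b))\,d\lambda .
\]
The integrand is at most $\sum_\ell y_\ell$ and vanishes for large $\lambda$. For $\ell\notin S$, the room $Z_\lambda(S)$ is a multiple of $L(\lambda)$ and is independent of $u_\ell$. So by~\eqref{eq:grid},
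\[ \Psi_\lambda(S\cup\{\ell\})-\Psi_\lambda(S)=\E\min\{[y_\ell]_\lambda,\,Z_\lambda(S)^+\}=z_\lambda(\ell\mid S). \]
Fix $b$ and $\lambda>0$, and put $\gamma_\ell=z_\lambda(\ell\mid P_\ell)$. Adding the lots of an arbitrary set $S$ in order, we get
\[ \Psi_\lambda(S)=\sum_{\ell\in S}z_\lambda(\ell\mid S\cap P_\ell)\ge\sum_{\ell\in S}\gamma_\ell , \]
with equality for the initial segment $S=S_\lambda(b)$. By monotonicity in the level, $\gamma_\ell\le z_\ell$ for $\ell\in S_\lambda(b)$, and $\gamma_\ell\ge z_\ell$ for all other lots. Hence, for every $S$,
\[
\Psi_\lambda(S)-\sum_{\ell\in S}z_\ell
\;\ge\;\sum_{\ell\in S}(\gamma_\ell-z_\ell)
\;\ge\;\sum_{\ell\in S_\lambda(b)}(\gamma_\ell-z_\ell)
\;=\;\Psi_\lambda(S_\lambda(b))-\sum_{\ell\in S_\lambda(b)}z_\ell .
\]
Let $b'$ be another bid vector, with indices $I'_\ell$. Take $S=S_\lambda(b')$ and integrate over $\lambda$. Since $z_\ell\ge0$, and $z_\ell=0$ when $I_\ell\le0$,
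\[
V(b')-V(b)\;\ge\;\sum_\ell z_\ell\big((I'_\ell)^+-I_\ell^+\big)\;\ge\;\sum_\ell z_\ell\,(I'_\ell-I_\ell).
\]
For a lot of ad $j$ we have $I'_\ell-I_\ell=q_\ell(b'_j-b_j)$. By Step 1 the last sum equals $C(b,\rho)\cdot(b'-b)$, which proves~\eqref{eq:potential}.
\end{proof}

\section{Multi-parameter MAB mechanisms:\\ Impossibility result for tables with bounded bids}
\label{sec:tables}

When skips are allowed, the impossibility theorem of \citet[Theorem 5.1]{BKS13} uses arbitrarily large bids. Our next section assumes bounded bids, so one may wonder whether that assumption alone escapes the impossibility. It does not.

\begin{proposition}\label{prop:tables}
Suppose one agent owns all $m$ ads and bids in $[0,1]^m$. Consider an allocation rule, possibly randomized and with skips, that is \CMON{} for every table realization. If all CTRs equal $1$, there are bids with $\bMax\ge1/2$ for which the welfare is at most $\OPT(b)/m$.
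\end{proposition}

\begin{proof}
Let $A_j(b,t)$ be the probability of showing ad $j$ in round $t$ on the all-ones table, and let $C_j(b)=\sum_tA_j(b,t)$. Let $\rho^t$ be the table with ones before round $t$ and zeros elsewhere. Let $\rho^{t,j}$ be the same table with an extra one for ad $j$ in round $t$. Then
$C(b,\rho^{t,j})-C(b,\rho^t)=A_j(b,t)\,\mathbf{e}_j$,
where $\mathbf{e}_j$ is the $j$-th unit vector.

Let $V^t$ and $V^{t,j}$ be potentials for these tables, and let $G_j=\sum_t(V^{t,j}-V^t)$. By~\eqref{eq:integral}, $G_j$ depends on $b_j$ only, and for every $b_{-j}$,
\[ 2\int_{1/2}^1C_j(z,b_{-j})\,dz=2\big(G_j(1)-G_j(\tfrac12)\big)=:\alpha_j . \]
Averaging the inequality $\sum_jC_j(b)\le T$ over $[\frac12,1]^m$ gives $\sum_j\alpha_j\le T$. Pick $j$ with $\alpha_j\le T/m$ and take $b_{-j}=0$. Then $C_j(z\mathbf{e}_j)\le T/m$ for some $z\ge1/2$.
\end{proof}

\section{Multi-parameter MAB mechanisms: Fixed CTRs}
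\label{sec:fixed}

Our second main contribution is that with fixed CTRs, a stack-truthful mechanism can match the guarantees of $\mathtt{UCB1}$. Let $x_j=b_j\mu_j$, let $*$ be an ad that maximizes $x_j$, and let $\Delta_j=x_*-x_j$.

\begin{theorem}\label{thm:fixed}
For bids in $[0,1]^m$ there is a stack-truthful mechanism whose regret, for all fixed CTRs in $[0,1]^m$, is
\begin{itemize}
\item[(a)] $O(\sqrt{mT\log T})$, and
\item[(b)] $O\big(\sum_{j\ne*}\log T/\Delta_j\big)$ if the best ad is unique.
\end{itemize}
The implied constants are absolute.
\end{theorem}

\subsection{The allocation rule}

\xhdr{Epochs.}
We divide each stack into \emph{epochs} whose lengths first double and then halve. Epoch $r$ has length $s_r$ and ends at position $n_r=n_{r-1}+s_r$, where $n_0=0$, $s_1=1$, and
\[ s_r=\min\{n_{r-1},\,\lceil(T-n_{r-1})/2\rceil\}\quad\text{for } r\ge2,\text{ until } n_r=T . \]
Call epoch $r$ \emph{early} if $r=1$ or $s_r=n_{r-1}$, and \emph{late} otherwise. Put $\kappa=4000$ and
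\[
\eps_r=\sqrt{\Lambda/s_r},\qquad w_r=s_r\eps_r=\sqrt{\Lambda s_r},\qquad
\beta_r=\kappa\left(\sqrt{\frac{\Lambda}{n_r}}-\sqrt{\frac{\Lambda}{T-n_{r-1}}}\right).
\]

\begin{claim}\label{cl:epochs}
\begin{itemize}
\item[(a)] There are at most $2\log_2T+2$ epochs. Early epochs have $n_r\le2s_r$, late epochs have $T-n_{r-1}\le2s_r$, and all epochs have $s_r\le T-n_r+1$.
\item[(b)] $s_r/3\le s_{r+1}\le2s_r$.
\item[(c)] $\beta_r-\beta_{r+1}\ge280\,\eps_{r+1}$.
\end{itemize}
\end{claim}

\begin{proof}
An early epoch $r\ge2$ doubles the position, and a late epoch at least halves the distance to $T$. The inequalities in (a) follow directly from the definition of $s_r$.

If $r$ is early then $s_{r+1}\le n_r\le2s_r$, and if $r$ is late then $s_{r+1}\le s_r$. If $r+1$ is early then $s_{r+1}=n_r\ge s_r$, and if it is late then $s_r\le T-n_r+1\le3s_{r+1}$. This proves (b).

Both terms of $\beta_r$, taken with their signs, decrease in $r$. If $r+1$ is early, the first drops by $\kappa(1-1/\sqrt2)\,\eps_{r+1}$. If it is late, then $T-n_r\le2s_{r+1}\le4s_r$, so $T-n_{r-1}\ge\frac54(T-n_r)$. The second term then drops by at least $\kappa(1-\sqrt{4/5})\,\eps_{r+1}/\sqrt2$. Both amounts exceed $0.07\kappa\,\eps_{r+1}$.
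\end{proof}

\xhdr{The meter.}
Each epoch is one lot, with bonus $\beta_r$. The meter keeps a \emph{balance} $H$ of time that has been billed or granted but not yet used. At the start of epoch $r$ it computes the click frequency $\hat\mu_r$ of the first $n_{r-1}$ impressions, with $\hat\mu_1=0$, and proceeds as follows.
\begin{itemize}
\item[(M1)] If $\hat\mu_r<100\eps_r$ and $r$ is early, the epoch is a \emph{warm-up} epoch, with rate $q_r=100\eps_r$. At its end, $H$ is reset to $8w_r/q_r=0.08s_r$.
\item[(M2)] If $\hat\mu_r\ge100\eps_r$ and $H\le s_r/2$, the epoch is a \emph{tracking} epoch, with rate
\[ q_r=(\hat\mu_r-8\eps_r)\,\frac{s_r}{s_r-H}. \]
After each impression, $H$ decreases by $1$, and increases by $1/q_r$ if there was a click. If the result is negative, the lot ends and the ad retires.
\item[(M3)] In all other cases the ad retires. It also retires, without starting the epoch, if $r\ge2$ and the rate just computed has $q_r-q_{r-1}>\beta_{r-1}-\beta_r$.
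\end{itemize}
The first epoch is always a warm-up epoch. Let $M=m\lfloor2\log_2T+2\rfloor$. Writing $\underline\lambda$ for the largest power of two not exceeding $\lambda$, let
\[ L(\lambda)=45/\underline\lambda,\qquad a(\lambda)=16\kappa^2\Lambda/\underline\lambda^2, \]
and let $B(\lambda)$ be the largest multiple of $L(\lambda)$ not exceeding $T-m\,a(\lambda)-4(M+1)L(\lambda)$.

\xhdr{Discussion.}
Time that is billed but not used turns into skipped rounds. The rate in (M2) steers the balance to about $8w_r/q_r$, just enough to absorb the noise of the next epoch. For the best ad this is of order at least $\sqrt T$ in the middle of its stack, which is too much for logarithmic regret. The shrinking late epochs let that ad spend its balance. For this the rate must sometimes rise, and the falling bonus keeps the index from rising with it. The unit depends on the level because small CTRs need a large unit, while valuable ads can only afford a small one.

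\begin{claim}\label{cl:admissible}
These meters and parameters are admissible for bids in $[0,1]^m$. Moreover, on every stack, the lot of epoch $r$ has $q_r\ge92\eps_r$ and index $I_r\le45q_r$. A warm-up lot $f$ of index at least $\lambda>0$ has $4s_f\le16\kappa^2\Lambda/\lambda^2$.
\end{claim}

\begin{proof}
The bonuses decrease and $b_j\in[0,1]$, so (M3) enforces (A1). A tracking epoch starts with $H\ge0$, so $q_r\ge92\eps_r$ for every lot. As $\beta_r\le\kappa\eps_r$, we get $I_r\le(1+\kappa/92)q_r\le45q_r$, and (A2) follows. A warm-up lot has $I_f\le2\kappa\eps_f$, which gives the bound on $s_f$.

For (A3), let $\underline\lambda>\underline\lambda'$, and use primes for the parameters at $\lambda'$. Then $L'\ge2L$ and $a'\ge a$, so
\[ B-ML\;\ge\; T-ma-(5M+5)L\;\ge\; T-ma'-(3M+4)L'\;\ge\; B'+ML' . \]
The first part of (A4) holds by the choice of $B$. For the second, let $f$ be the last warm-up epoch started. The balance never falls below $-1$, so the impressions after epoch $f$ exceed their bill by at most $0.08s_f+1$. There are at most $n_f\le2s_f$ other impressions. The total excess is at most $4s_f\le a(\lambda)$.
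\end{proof}

The main technical lemma describes the meter on a good stack. It is proved in Section~\ref{subsec:meter}.

\begin{lemma}\label{lm:meter}
Consider an ad $j$ with a fixed CTR and a good stack.
\begin{itemize}
\item[(a)] If the ad retires before its $T$-th impression, it does so at the start of an epoch $r$ such that $\mu_j\le143\sqrt{\Lambda/(T-n_{r-1})}$.
\item[(b)] The index of its $r$-th lot satisfies
$\;x_j-2\kappa\sqrt{\Lambda/(T-n_{r-1})}\le I_r\le x_j+2\kappa\sqrt{\Lambda/n_r}$.
\item[(c)] If the last lot it has started is $r$, and $I_r\ge\lambda>0$, then its bill exceeds its number of impressions by at most $O\big(\Lambda/\lambda^2+\sqrt{\Lambda s_r}/\lambda\big)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Truthfulness follows from Claim~\ref{cl:admissible} and Theorem~\ref{thm:lots}. Assume that all stacks are good and that $x_*>0$. Let $D=T-N_*$. The loss is $\sum_{j\ne*}\Delta_jN_j+x_*\sigma$, which is at most $x_*D$.

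\xhdr{Case 1: $D\le16\kappa^2\Lambda/x_*^2$.} The loss is $O(\Lambda/x_*)$.

\xhdr{Case 2: $D>16\kappa^2\Lambda/x_*^2$.}
Let $r$ be the epoch containing position $N_*+1$, so that $T-n_{r-1}\ge D$. Since $\mu_*\ge x_*>143\sqrt{\Lambda/D}$, Lemma~\ref{lm:meter}(a) shows that this whole epoch is a lot of ad $*$. It has not been shown in full. By Theorem~\ref{thm:lots}(c) and Lemma~\ref{lm:meter}(b), the clearing level satisfies
\[ \lambda\ge x_*-2\kappa\sqrt{\Lambda/D}>x_*/2 . \]
Consider an ad $j\ne*$ with $N_j\ge1$. The index of its last started lot is at least $\lambda$ and at most $x_j+2\kappa\sqrt{\Lambda/N_j}$. Since $N_j\le D$,
\begin{equation}\label{eq:gap}
\Delta_j\le4\kappa\sqrt{\Lambda/N_j}.
\end{equation}
Let $\Gamma=\sum_{j\ne*}\sqrt{\Lambda N_j}$. By~\eqref{eq:gap}, $\sum_{j\neq *}\Delta_jN_j\le4\kappa\Gamma$.

Next we bound the skips. By Theorem~\ref{thm:lots}(c), and since $\lambda>x_*/2$ and $x_*\le1$, the total bill is at least $T-O(m\Lambda/x_*^2)$. The last started epoch of an ad $j\ne*$ has length at most $N_j$. That of ad $*$ has length at most $D+1$, by Claim~\ref{cl:epochs}(a). Summing Lemma~\ref{lm:meter}(c) over the ads, and using $\sqrt{\Lambda D}\le\Gamma+\sqrt{\Lambda\sigma}$, we obtain
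\[ x_*\sigma\le c\left(m\Lambda/x_*+\Gamma+\sqrt{\Lambda\sigma}\right) \]
for an absolute constant $c$. Since $c\sqrt{\Lambda\sigma}\le x_*\sigma/2+c^2\Lambda/(2x_*)$, the loss is $O(m\Lambda/x_*+\Gamma)$.

\medskip
For part (a), note that $\Gamma\le\sqrt{m\Lambda T}$, that the loss is also at most $x_*T$, and that $\min\{x_*T,\,m\Lambda/x_*\}\le\sqrt{m\Lambda T}$. For part (b), $\Delta_j\le x_*$ gives $m/x_*\le2\sum_{j\ne*}1/\Delta_j$, and in Case 2 inequality~\eqref{eq:gap} gives $\Gamma\le4\kappa\sum_{j\ne*}\Lambda/\Delta_j$.
\end{proof}

\subsection{Proof of the main technical lemma (Lemma~\ref{lm:meter})}
\label{subsec:meter}

Write $\mu=\mu_j$, and let $H_r$ be the balance at the end of epoch $r$. We have $|\hat\mu_r-\mu|\le\eps_r$ for all $r$, because $\eps_1\ge1$, and $n_{r-1}\ge s_r$ for $r\ge2$.

We prove the following by induction on $r$. Suppose epochs $1,\dots,r-1$ are completed. Then, unless $r$ is late and $\hat\mu_r<100\eps_r$, epoch $r$ is completed as well, with
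\begin{equation}\label{eq:invariant}
\mu\le1.1\,q_r,\qquad q_r\le\max\{2\mu,100\eps_r\},\qquad |q_r-\mu|\le100\eps_r,\qquad 6w_r\le q_rH_r\le10w_r .
\end{equation}

For $r\ge2$, the hypothesis and Claims~\ref{cl:epochs}(b) and~\ref{cl:admissible} give $H_{r-1}\le10s_{r-1}/92<s_r/2$. So either (M1) or (M2) applies. Once the third inequality in~\eqref{eq:invariant} is established for $r$, we have
\[ q_r-q_{r-1}\le100(\eps_{r-1}+\eps_r)\le242\,\eps_r\le\beta_{r-1}-\beta_r , \]
so (M3) does not retire the ad.

\xhdr{Case 1: a warm-up epoch.}
Here $\mu\le101\eps_r$, $q_r=100\eps_r$ and $q_rH_r=8w_r$. So~\eqref{eq:invariant} holds.

\xhdr{Case 2: a tracking epoch.}
Since $0\le H_{r-1}\le s_r/2$, we have $\hat\mu_r-8\eps_r\le q_r\le2(\hat\mu_r-8\eps_r)$. Hence $q_r\le2\mu$ and $\mu\le q_r+9\eps_r\le1.1q_r$. Together with the hypothesis for $r-1$, this shows that
\[ q_r\le2.2\,q_{r-1}\qquad\text{and}\qquad q_{r-1}\le\max\{2\mu,\,100\sqrt2\,\eps_r\}\le2.2\,q_r . \]
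As $w_r/\sqrt2\le w_{r-1}\le\sqrt3\,w_r$, it follows that $1.9\,w_r\le q_rH_{r-1}\le39\,w_r$. The definition of the rate can be written as
\begin{equation}\label{eq:rate}
q_r=\hat\mu_r-8\eps_r+q_rH_{r-1}/s_r .
\end{equation}
Thus $q_r\le\mu+32\eps_r$, and the first three inequalities in~\eqref{eq:invariant} hold.

Let $H(t)$ be the balance after $t$ impressions of the epoch. Since the stack is good, $q_rH(t)$ is within $w_r$ of the affine function
\[ \phi(t)=q_rH_{r-1}+(\mu-q_r)\,t . \]
We have $\phi(0)\in[1.9w_r,39w_r]$. By~\eqref{eq:rate}, $\phi(s_r)=(\mu-\hat\mu_r+8\eps_r)s_r\in[7w_r,9w_r]$. Therefore
\begin{equation}\label{eq:balance}
0<q_rH(t)\le40\,w_r\qquad\text{for } 0\le t\le s_r .
\end{equation}
So the epoch is completed, and $q_rH_r\in[6w_r,10w_r]$. This finishes the induction.

\medskip
The ad can thus retire prematurely only at the start of a late epoch with $\hat\mu_r<100\eps_r$. In that case $\mu\le101\eps_r\le101\sqrt{2\Lambda/(T-n_{r-1})}$, which proves (a).

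By~\eqref{eq:invariant} and Claim~\ref{cl:epochs}(a),
\[ |b_jq_r-x_j|\le100\eps_r\le\kappa\left(\sqrt{\Lambda/n_r}+\sqrt{\Lambda/(T-n_{r-1})}\right). \]
Adding $\beta_r$ proves (b).

For (c), let $f\le r$ be the last warm-up epoch started. Each epoch $i\le f$ has at most $(\mu+\eps_i)s_i\le2q_is_i$ clicks. So these epochs are billed at most $2n_f\le4s_f=O(\Lambda/\lambda^2)$ in total, by Claim~\ref{cl:admissible}. If $r>f$, the bill minus the number of impressions since epoch $f$ is at most the current balance. By~\eqref{eq:balance} and $q_r\ge\lambda/45$, this is $O(w_r/\lambda)$. \qed

\section{Multi-parameter MAB mechanisms: Ad fatigue}
\label{sec:fatigue}

Our third main contribution is to determine the optimal regret under ad fatigue, up to logarithmic factors. Unlike with fixed CTRs, multi-parameter incentives now have a polynomial cost. Stochastic truthfulness already incurs this cost, and stack-truthfulness does not raise the exponent further.

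\subsection{The allocation rule}

\begin{theorem}\label{thm:fatigue}
For bids in $[0,\infty)^m$ there is a stack-truthful mechanism whose regret under ad fatigue is $O\big(\bMax\, m^{1/3}\,(T\log T)^{2/3}\big)$.
\end{theorem}

\xhdr{The meter.}
Let $g=\lceil(T/(m\Lambda^2))^{1/3}\rceil$, $\eps=1/g$ and $s=\lceil\Lambda g^2\rceil$. Divide the stack into blocks of length $s$; the last may be shorter. Let $p_r$ be the click frequency in block $r$. The rates of the blocks are
\[ q_1=1,\qquad q_{r+1}=\min\{q_r,\;\lfloor g\,p_r\rfloor/g\}. \]
The ad retires when its rate reaches $0$. A lot is a maximal run of blocks with the same positive rate, and all bonuses are $0$. The parameters do not depend on the level: $M=mg$, $L=g$, $a=s(1+\ln g)$, and $B$ is the largest multiple of $g$ not exceeding $T-ma-(M+1)g$.

\begin{proof}[Proof of Theorem~\ref{thm:fatigue}]
The rates of an ad's lots are decreasing positive multiples of $1/g$. So each ad has at most $g$ lots, and (A1)--(A3) hold. If block $r+1$ has been started, the length of block $r$ exceeds its bill by
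\[ s(1-p_r/q_r)\le s(1-q_{r+1}/q_r)\le s\ln(q_r/q_{r+1}). \]
These terms sum to at most $s\ln g$, and the last started block adds at most $s$. This gives (A4), and truthfulness follows from Theorem~\ref{thm:lots}.

The rule is unchanged when all bids are scaled by a positive factor, so let $\bMax=1$. We may assume $T\ge m\Lambda^2$, since otherwise the claimed bound is trivial. Suppose all stacks are good, and let $\lambda\in[0,1]$ be the clearing level. The frequency of each full block is within $\eps$ of its mean. As $\mu_j(\cdot)$ is non-increasing, the rates of ad $j$ satisfy
\begin{equation}\label{eq:rates}
q_r\ge\mu_j(t)-2\eps\;\text{ for $t$ in block $r$},
\qquad
q_r\le\mu_j(t)+\eps\;\text{ for $t$ in blocks } 1,\dots,r-2 .
\end{equation}
Here the recursion for $q_r$ is continued after retirement, with value $0$. Combining~\eqref{eq:rates} with Theorem~\ref{thm:lots}(c),
\[ x_j(t)\le\lambda+2\eps\;\text{ for } t>N_j,\qquad x_j(t)\ge\lambda-\eps\;\text{ for } t\le N_j-2s . \]
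Let $N^*$ be an optimal allocation with $\sum_jN_j^*=T$. The loss equals
\begin{equation}\label{eq:loss}
\lambda\sigma+\sum_j\Big(\sum_{N_j<t\le N_j^*}(x_j(t)-\lambda)+\sum_{N_j^*<t\le N_j}(\lambda-x_j(t))\Big),
\end{equation}
so it is at most $\lambda\sigma+3\eps T+2ms$.

It remains to bound $\lambda\sigma$ when $\lambda>0$. Every started block has $q_r\ge\lambda$. A full block has $p_r\le q_r+3\eps$ by~\eqref{eq:rates}, so its bill exceeds its length by at most $3\eps s/\lambda$. The last started block of an ad is billed at most $s/\lambda$. The total bill is therefore at most $T-\sigma+(3\eps T+ms)/\lambda$. By Theorem~\ref{thm:lots}(c) it is at least $T-ma-(2M+3)g$. Hence
\[ \lambda\sigma\le3\eps T+ms+ma+(2M+3)g . \]
In total the loss is $O(T/g+m\Lambda^2g^2)=O(m^{1/3}(T\Lambda)^{2/3})$.
\end{proof}

\xhdr{Comparison with single-parameter agents.}
With one ad per agent, a bid-weighted form of the adaptive-window index of \citet{SMLV20} is monotone. Their regret argument carries over, and we include it for completeness.

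\begin{proposition}\label{prop:single}
If each agent owns one ad and bids in $[0,1]$, there is a stack-truthful mechanism with regret $O(\sqrt{mT\log T})$ under ad fatigue.
\end{proposition}

\begin{proof}
For each non-empty interval $J\subseteq\{1,\dots,t-1\}$, add $\sqrt{\Lambda/|J|}$ to the click frequency of $\rho_j$ on $J$. Let $U_j(t)$ be the minimum of these numbers and $1$. In each round show the ad whose next impression $t$ has the largest index $b_jU_j(t)$, breaking ties by ad number. Since $U_j$ is non-increasing, this selects the $T$ impressions of largest index. So for every stack realization, the clicks of ad $j$ are non-decreasing in $b_j$. For single-parameter agents this is \CMON.

Let $\lambda\le1$ be the index in the last round, and suppose all stacks are good. For $t>N_j$ we have $x_j(t)\le b_jU_j(t)\le\lambda$. If $h_j=N_j-N_j^*\ge1$, then $b_jU_j(N_j)\ge\lambda$, applied with $J=\{N_j^*+1,\dots,N_j-1\}$ when this is non-empty, gives
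\[ \textstyle\sum_{N_j^*<t\le N_j}(\lambda-x_j(t))\le2\sqrt{\Lambda h_j}+1\le3\sqrt{\Lambda h_j}. \]
There are no skips, so~\eqref{eq:loss} is at most $3\sqrt{m\Lambda T}$.
\end{proof}

\subsection{An impossibility result for stochastically truthful mechanisms}

\begin{theorem}\label{thm:lower}
Suppose some agent owns $d\ge2$ ads, and $T/d$ exceeds a sufficiently large absolute constant. Every mechanism that is stochastically truthful under ad fatigue has regret $\Omega(d^{1/3}T^{2/3}/\log T)$ for some values in $[0,1]^m$ and some non-increasing CTRs. The mechanism may randomize, skip rounds and use arbitrary payments.
\end{theorem}

\begin{proof}
Let $W$ be the maximum of $1$ and the worst-case regret. Let the other agents have value $0$ for all their ads. Number the ads of our agent $0,1,\dots,k$, where $k=d-1$, and let $\tau=\lfloor T/(2k)\rfloor$. In the \emph{base instance}, ad $0$ is always clicked, and ads $1,\dots,k$ have CTR
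\[ \mu(t)=\max\left\{\tfrac34-\tfrac{t}{2\tau},\;\tfrac14\right\}. \]
Consider the bids $b(p)=(p,1,\dots,1)$ for $p\in[\frac12,\frac58]$. Let $t_p=\lfloor2\tau(\frac34-p)\rfloor$ be the number of $t\ge1$ with $\mu(t)\ge p$. Then $\lfloor\tau/4\rfloor\le t_p\le\tau/2$. It is optimal to give $t_p$ impressions to each of the ads $1,\dots,k$ and the rest to ad $0$. So
\[ \textstyle\OPT(b(p))=pT+k\sum_t(\mu(t)-p)^+ , \]
whose derivative in $p$ is $T-kt_p$ almost everywhere.

\xhdr{Step 1: truthfulness limits the average overshoot.}
Let $V$ be the agent's potential on the base instance, normalized by $V(0)=0$. By~\eqref{eq:integral}, and since $\OPT$ is homogeneous,
\[ V(b)=\int_0^1b\cdot C(zb)\,dz=\OPT(b)-\int_0^1\frac{R(zb)}{z}\,dz . \]
We have $0\le R(zb)\le\min\{W,zT\}$. Writing $W'=W(1+\ln T)$, it follows that $0\le\OPT(b)-V(b)\le W'$. Now apply~\eqref{eq:integral} between $b(\frac12)$ and $b(\frac58)$. Since ad $0$ is always clicked, its expected number of clicks is $\E N_0$, and we get
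\[ \int_{1/2}^{5/8}\big(T-kt_p-\E N_0\big)\,dp\le W' . \]
The integrand is thus at most $8W'$ for some $p$. Since $N_1+\dots+N_k\le T-N_0$, some ad $j\ge1$ satisfies
\begin{equation}\label{eq:bias}
\E N_j-t_p\le8W'/k
\end{equation}
under the bids $b(p)$. Fix this $p$ and this $j$.

\xhdr{Step 2: instances in which the decay stops.}
For $1\le r\le t_p$, let \emph{instance $r$} be the base instance with the CTR of ad $j$ replaced by $\mu^r(t)=\max\{\mu(t),\mu(t_p-r)\}$. Write $\Pr_r$ for probabilities on this instance. Note that $\mu^r(t)\ge p+r/(2\tau)$ for all $t$. On instance $r$, an allocation that gives $N_j$ impressions to ad $j$ is worth at most
\[ \textstyle pT+(k-1)\sum_t(\mu(t)-p)^++\sum_{t\le N_j}(\mu^r(t)-p). \]
This bound is attained with $N_j=T-(k-1)t_p\ge3T/4$. Hence a run with $N_j\le\tau\le T/2$ has loss at least $\frac T4\cdot\frac r{2\tau}\ge\frac{rk}4$. By Markov's inequality,
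\begin{equation}\label{eq:alt}
\textstyle\Pr_r[N_j\le\tau]\le4W/(rk).
\end{equation}

\xhdr{Step 3: low regret forces an overshoot.}
For any $t$, the event $\{N_j\le t\}$ is determined by the first $t$ entries of $\rho_j$, the other stacks, and the coins of the mechanism. The first $t_p-r$ entries have the same law on the base instance and on instance $r$. So on the base instance, by~\eqref{eq:alt},
\begin{equation}\label{eq:under}
\E(t_p-N_j)^+=\sum_{r=1}^{t_p}\Pr[N_j\le t_p-r]\le\sum_{r=1}^{t_p}\frac{4W}{rk}\le\frac{4W'}{k}.
\end{equation}

Let $h=\lfloor\tau^{2/3}/8\rfloor$. Then $1\le h\le t_p$ and $t_p+h\le\tau$. Compare the first $t_p+h$ entries of $\rho_j$ on the base instance and on instance $h$. Their means lie in $[\frac14,\frac34]$, and differ in $2h$ positions, by at most $h/\tau$ in each. The Kullback--Leibler divergence is therefore at most $2h\cdot\frac{16}3(h/\tau)^2\le\frac1{48}$. By Pinsker's inequality the total variation distance is at most $\frac18$. Together with~\eqref{eq:alt}, this gives $\Pr[N_j\le t_p+h]\le\frac18+4W/(hk)$ on the base instance. Thus
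\begin{equation}\label{eq:over}
\E(N_j-t_p)^+\ge\tfrac78h-4W/k .
\end{equation}

Subtracting~\eqref{eq:under} from~\eqref{eq:over} and comparing with~\eqref{eq:bias}, we get $\frac78h\le16W'/k$. That is,
\[ W\ge\frac{7hk}{128(1+\ln T)}=\Omega\left(\frac{d^{1/3}T^{2/3}}{\log T}\right). \]
For large $T/d$ this exceeds $1$, so $W$ is the worst-case regret.
\end{proof}

\end{document}
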